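\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Piecewise Increasing Implementation of\\ Mean-Preserving Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For an atomless prior on the real line with finite first moment, every mean-preserving contraction is known to be the posterior-mean distribution of some deterministic signal. We show that the signal can be chosen non-decreasing on each interval of a locally finite partition of every non-separating interval, with each message pooling at most two states. We also determine, within a factor of two, how many monotone pieces are needed. Among deterministic signals with an atomless message distribution (no restriction when the target is atomless), the least number $N$ of pieces satisfies $\kappa\le N\le 2\kappa-1$. The index $\kappa$ depends only on the difference between the integrated distribution functions of the prior and the target. Both bounds are attained for every finite value of $\kappa$.
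\end{abstract}

\section{Introduction}

In mean-based information design, a designer with prior $F$ solves
\begin{equation}\label{eq:design}
\max_G V(G)\qquad\text{subject to}\qquad G\in\mathcal A\subseteq\MPC(F),
\end{equation}
where $\MPC(F)$ is the set of mean-preserving contractions of $F$. She must then find a signal whose posterior means have the chosen distribution $G$. Suppose that $F$ is an atomless distribution on $\R$ with finite first moment. Sun \cite[Theorem 1]{Sun}, using a theorem of Nutz, Wang and Zhang \cite{NWZ}, shows that a deterministic signal always suffices. That theorem guarantees a Borel map, however, and a Borel map may be far from a usable grading rule. Sun also characterizes when the signal can have nested intervals as its lower or upper contour sets, and shows that this already fails for normal distributions. We ask what structure is available for every target, and how simple the signal can be for a given one.

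Our first result is that the signal can always be piecewise increasing. The states are divided into intervals, and within each interval a higher state receives a higher message. Let
\[
D(z):=\int_{-\infty}^z\bigl(F(x)-G(x)\bigr)\,dx
\]
be the slack in the majorization constraint. Only finitely many intervals are needed on any compact set where $D>0$, and the state is revealed where $D=0$. The result requires no densities and no regularity of $G$.

Our second result counts the pieces. We define an index $\kappa$ from the function $D$ alone and construct an implementation with at most $2\kappa-1$ increasing pieces. Conversely, a deterministic implementation whose messages have an atomless distribution needs at least $\kappa$ monotone pieces, even if decreasing pieces are allowed. When $G$ is atomless, this lower bound covers every deterministic implementation. Neither bound can be improved, and there are smooth targets that need infinitely many pieces.

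The construction has two steps. We first cut the prior and the target into blocks with matching mass and mean. We then solve each block by a greedy rule that draws states, in increasing order, from three queues. The condition defining $\kappa$ ensures that the rule never calls on an empty queue. As applications, three increasing pieces implement any normal contraction of a normal prior, and seven implement buyer-optimal learning for every atomless prior on $[0,1]$ with quasi-concave revenue.

\paragraph{Related literature}
The existence of a deterministic implementation is due to Nutz, Wang and Zhang \cite{NWZ} and, independently, Hobson and Norgilas \cite{HN}. Both build on the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}. The barcode transport of \cite{NWZ} combines countably many curtain couplings on Borel pieces of the marginals. The closest structural result is \cite{HN}, which passes to countably many subproblems and alternates left and right curtains to obtain a coupling carried by two locally monotone functions. Pooling states in pairs is therefore not new. To our knowledge, neither construction has been shown to be monotone on a locally finite family of state intervals, and no general upper or lower bound on the number of pieces was known. Recent work of Ercan \cite{Ercan} takes deterministic couplings in another direction, to approximation in higher dimensions.

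We borrow three ideas. Labelling messages by quantiles of the target is the lifting device of \cite{BJ2,HN}. Martingale couplings carried by increasing functions appear in Hobson and Neuberger \cite{HNeu} and Jourdain and Shao \cite{JS}, and the two-queue case of our Lemma~\ref{lem:block} is of this kind. The decomposition at the zeros of $D$ is standard \cite{BJ,Sun}. Our proofs are nevertheless self-contained, and do not use the existence theorem that they strengthen.

In persuasion, simple deterministic signals are known for the targets that solve particular problems, such as bi-pooling distributions \cite{KMS,ABSY} and those induced by laminar partitions \cite{CS}. Requiring a single monotone piece can lower the designer's value \cite{KLZ,CLTT}. Our bounds say how far monotonicity must be relaxed to reach an arbitrary target exactly.

Section~\ref{sec:main} states the results. Section~\ref{sec:construct} gives the construction, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:app} the applications. Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

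\section{Piecewise increasing implementation}\label{sec:main}

Throughout, the state $X$ has an atomless cdf $F$ on $\R$ with finite first moment, and $G\in\MPC(F)$. Equivalently, $G$ has the same mean as $F$ and $D\ge0$. As in \cite{Sun}, the zeros of $D$ are called \emph{separating cutoffs} and the components of $\{D>0\}$ are called \emph{non-separating intervals}.

A deterministic signal is a Borel map $S:\R\to\R$. It \emph{implements} $G$ if $\E[X|S(X)]\sim G$. It is \emph{pairwise} if almost every posterior is supported on at most two states, and it is a \emph{score} if $S(X)$ has an atomless distribution. Monotonicity of a signal is always understood up to prior-null sets. The scores we construct satisfy
\begin{equation}\label{eq:rank}
S(X)\text{ is uniform on }(0,1)\qquad\text{and}\qquad \E[X|S(X)]=G^{-1}(S(X)),
\end{equation}
where $G^{-1}$ is the quantile function. We call their messages \emph{ranks}.

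\begin{theorem}[Piecewise increasing implementation]\label{thm:local}
Let $F$ be atomless with finite first moment, and let $G\in\MPC(F)$. There is a pairwise score $S$ satisfying \eqref{eq:rank} such that $S=F$ at the separating cutoffs, and every compact subinterval of a non-separating interval splits into finitely many intervals on each of which $S$ is non-decreasing.
\end{theorem}

Let $N(F,G)$ be the least $n$ such that some score implementing $G$ is monotone on each member of a partition of $\R$ into $n$ intervals. The direction may vary across intervals. Put $N(F,G)=\infty$ if there is no such $n$.

\begin{definition}\label{def:index}
Let $-\infty\le a<b\le\infty$. A function $\Delta$ is \emph{of type $(a,b)$} on an interval $J\subseteq(a,b)$ if
\begin{equation}\label{eq:type}
\Delta(z)=(b-z)A(z)+(z-a)B(z)\qquad\text{for all }z\in J,
\end{equation}
where $A\ge0$ is non-decreasing and $B\ge0$ is non-increasing. A term containing an infinite endpoint is dropped. The interval $(a,b)$ is \emph{admissible} if $D$ is of type $(a,b)$ on all of $(a,b)$. The \emph{index} $\kappa(F,G)$ is the least $n$ for which there are points $-\infty=y_0<y_1<\dots<y_n=\infty$ with every $(y_{k-1},y_k)$ admissible. It is $\infty$ if there is no such $n$.
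\end{definition}

Any interval on which $D$ is monotone is admissible, and so is a bounded interval on which $\log D$ has small total variation (Lemma~\ref{lem:tests}). The index equals $1$ exactly when $G=F$.

\begin{theorem}[Number of pieces]\label{thm:count}
Let $F$ be atomless with finite first moment, and let $G\in\MPC(F)$. Then
\[
\kappa(F,G)\le N(F,G)\le 2\kappa(F,G)-1.
\]
If $\kappa(F,G)<\infty$, there is a pairwise score satisfying \eqref{eq:rank} that is non-decreasing on each of at most $2\kappa(F,G)-1$ intervals partitioning $\R$.
\end{theorem}

\textbf{Implication of Theorems~\ref{thm:local} and~\ref{thm:count}.}
If $S$ satisfies \eqref{eq:rank}, then $T=G^{-1}\circ S$ satisfies $T(X)\sim G$ and $\E[X|T(X)]=T(X)$, and $T$ is non-decreasing wherever $S$ is. Theorem~\ref{thm:local} thus contains the feasible-set equivalence of \cite{Sun}. It shows further that the value of \eqref{eq:design} is unchanged when the designer is confined to signals that are piecewise increasing in the sense of the theorem.

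\textbf{Remark.}
If $G$ is atomless, every deterministic signal implementing $G$ is a score, so $N(F,G)$ is the minimum over all deterministic implementations. If $G$ has atoms, the upper bound still applies to $T$, but the lower bound concerns scores only. For example, an interval partition is a monotone signal, but it is not a score.

\section{How to construct a piecewise increasing signal?}\label{sec:construct}

\subsection{Cuts and blocks}

All measures below are finite with finite first moment, and $I_\lambda(z):=\int(z-x)_+\,d\lambda(x)$. A \emph{pair} $(\mu,\nu)$ consists of a target measure $\mu$ and a state measure $\nu$ with equal mass and equal first moment. Its \emph{gap} is
\[
\Delta(z):=I_\nu(z)-I_\mu(z)=\int(x-z)_+\,d(\nu-\mu)(x).
\]
Gaps are additive and tend to zero at $\pm\infty$. We repeatedly use the fact that the gap vanishes at $z$ if both measures are concentrated on $(-\infty,z]$, or both on $[z,\infty)$. The pair given by $G$ and $F$ has gap $D$.

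The first lemma splits a pair at an arbitrary point $y$. It removes a middle pair that accounts for the whole gap at $y$.

\begin{lemma}[Cut]\label{lem:cut}
Let $(\mu,\nu)$ be a pair with non-negative gap and $\nu$ atomless, and let $y\in\R$. There are points $-\infty\le e^-\le z^-\le y\le z^+\le e^+\le\infty$, with $z^\pm$ finite, and a decomposition $\mu=\mu_-+\mu_0+\mu_+$ into measures concentrated on $(-\infty,z^-]$, $[z^-,z^+]$ and $[z^+,\infty)$, with the following property. For
\[
\nu_-=\nu|_{(-\infty,e^-)\cup(z^-,y)},\qquad
\nu_0=\nu|_{(e^-,z^-)\cup(z^+,e^+)},\qquad
\nu_+=\nu|_{(y,z^+)\cup(e^+,\infty)},
\]
each of $(\mu_-,\nu_-)$, $(\mu_0,\nu_0)$ and $(\mu_+,\nu_+)$ is a pair, and the first and the last have non-negative gaps.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

\begin{definition}\label{def:block}
A pair $(\mu,\nu)$ with $\nu$ atomless is a \emph{block with thresholds} $-\infty\le s\le t\le\infty$ if $\mu$ is concentrated on $[s,t]$ and one of the following holds.
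\begin{enumerate}
\item[(a)] $\nu((s,t))=0$.
\item[(b)] There are $a\le s\le v<w\le t\le b$ such that $\nu$ is concentrated on $(a,s)\cup(v,w)\cup(t,b)$ and the gap is of type $(a,b)$ on $(v,w)$. Here at least one of $a,b$ is finite, $a=-\infty$ only if $v=-\infty$, and $b=\infty$ only if $w=\infty$.
\end{enumerate}
The restrictions of $\nu$ to $(-\infty,s)$, $(s,t)$ and $(t,\infty)$ are the three \emph{queues} of the block.
\end{definition}

\begin{lemma}[Block]\label{lem:block}
Let $(\mu,\nu)$ be a block of mass $L>0$, and let $Q:(0,L)\to\R$ be the quantile function of $\mu$. There is a pairwise Borel map $S$, non-decreasing on each queue up to $\nu$-null sets, that carries $\nu$ to Lebesgue measure on $(0,L)$ and under which almost every rank $u$ has posterior mean $Q(u)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

\subsection{Decomposition into blocks}

Take a pair $\cR_0$ with atomless state measure and gap $\Delta\ge0$, and points $-\infty=y_0<y_1<y_2<\cdots$. For $k\ge1$, apply Lemma~\ref{lem:cut} to $\cR_{k-1}$ at $y_k$. Call the left, middle and right pairs $\cC_k$, $\cB_k$ and $\cR_k$, and call the points $z_k^\pm$ and $e_k^\pm$. If we stop after $n-1\ge1$ cuts, put $\cC_n=\cR_{n-1}$ and $y_n=z_n^-=e_n^-=\infty$. Pairs of zero mass are ignored. Define
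\[
\bar z_k=\max_{1\le j\le k}z_j^+,\qquad \bar e_k=\max_{1\le j\le k}e_j^+,\qquad \bar z_0=\bar e_0=-\infty.
\]

\begin{lemma}\label{lem:sweep}
Each $\cB_k$ is a block with thresholds $z_k^-$ and $z_k^+$. If $\Delta$ is of type $(y_{k-1},y_k)$ on $(y_{k-1},y_k)$, then $\cC_k$ is a block with thresholds $\bar z_{k-1}$ and $z_k^-$. In the list $\cC_1,\cB_1,\cC_2,\cB_2,\dots$, each target measure lies weakly below all later ones.
\end{lemma}

\begin{proof}
The first and last claims follow directly from Lemma~\ref{lem:cut}. The target of $\cC_k$ is concentrated on $[\bar z_{k-1},z_k^-]$, and its states on $(y_{k-1},y_k)$. For $k\ge2$, choose $j<k$ with $\bar e_{k-1}=e_j^+$. Then $(\bar z_{k-1},\bar e_{k-1})\subseteq(z_j^+,e_j^+)$, and no states remain in this interval after the $j$th cut. Hence, for every $k$, the states of $\cC_k$ between its two thresholds lie in $J=(\bar e_{k-1},e_k^-)$.

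If $J$ is empty, case (a) of Definition~\ref{def:block} holds. Otherwise,
\[
y_{k-1}\le\bar z_{k-1}\le\bar e_{k-1}<e_k^-\le z_k^-\le y_k.
\]
All pairs removed before $\cC_k$ lie weakly to the left of $J$, while $\cB_k$ and $\cR_k$, if present, lie weakly to its right. Their gaps vanish on $J$. So the gap of $\cC_k$ equals $\Delta$ on $J$, and case (b) holds.
\end{proof}

\subsection{Assembling the signal}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
Let $n=\kappa(F,G)<\infty$. If $n=1$, then $G=F$ and we take $S=F$. Otherwise, cut the pair given by $G$ and $F$ at the points $y_1,\dots,y_{n-1}$ of Definition~\ref{def:index}. By Lemma~\ref{lem:sweep}, this gives blocks $\cC_1,\cB_1,\dots,\cB_{n-1},\cC_n$ whose targets are in increasing order. Assign them consecutive rank intervals in $(0,1)$, with lengths equal to their masses. On each rank interval, $G^{-1}$ is the shifted quantile function of the block's target. The blocks use disjoint sets of states. The shifted maps from Lemma~\ref{lem:block} therefore combine into a pairwise score $S$ satisfying \eqref{eq:rank}.

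It remains to count the pieces. Let $Z=\{z_k^-,z_k^+:1\le k<n\}$. For a given block, let $U$ be the set of states not used by earlier blocks. Up to null sets, the queues of $\cC_k$ are the intersections of $U$ with
\[
\bigl(-\infty,\min\{\bar z_{k-1},e_k^-\}\bigr),\qquad(\bar z_{k-1},e_k^-),\qquad(z_k^-,y_k).
\]
Those of $\cB_k$ are the intersections of $U$ with $(-\infty,z_k^-)$ and $(z_k^+,e_k^+)$. In every case, the left endpoint belongs to $Z\cup\{-\infty\}$.

Outside a fixed null set, take $x<x'$ in the same component of $\R\setminus Z$. If $x$ belongs to an earlier block than $x'$, then $S(x)\le S(x')$. If not, $x$ was still unused when the block of $x'$ was formed. Since $[x,x']$ contains no point of $Z$, the state $x$ lies in the same queue as $x'$, and again $S(x)\le S(x')$. Thus $S$ is non-decreasing on each of the at most $2n-1$ components of $\R\setminus Z$.
\end{proof}

For Theorem~\ref{thm:local} we need a supply of admissible intervals.

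\begin{lemma}\label{lem:tests}
An interval $(a,b)$ is admissible in each of the following cases.
\begin{enumerate}
\item $D$ is monotone on $(a,b)$.
\item The interval is bounded, $D>0$ on $[a,b]$, and $\int_a^b|F-G|/D\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a bounded interval, a non-negative non-decreasing function has the form $(b-z)A(z)$, and a non-negative non-increasing function has the form $(z-a)B(z)$. If $a=-\infty$, a monotone $D$ must be non-decreasing, since $D\ge0$ and $D(-\infty)=0$. The case $b=\infty$ is symmetric. This proves part 1.

In part 2, $\max D\le e^{1/2}\min D$ on $[a,b]$. So $\int_a^b|F-G|\le\frac12\max D\le\min D$. The function $D_1(z)=\int_a^z(F-G)_+$ is non-negative and non-decreasing, and $D-D_1$ is non-negative and non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
At a separating cutoff $z$ the function $D$ has a minimum, so $F(z)-G(z-)\le0\le F(z)-G(z)$. Hence $F(z)=G(z)=G(z-)$. It follows that the restrictions of the target and the prior to a non-separating interval $(c,d)$ form a pair with gap $D\1_{(c,d)}$. Removing all these pairs leaves a zero gap, so the two measures agree on $\{D=0\}$. Put $S=F$ on this set. Since $G^{-1}(G(x))=x$ for $G$-almost every $x$, we have $G^{-1}(S(x))=x$ for $F$-almost every $x$ in it.

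Now fix $(c,d)$. By Lemma~\ref{lem:tests}, there is a doubly infinite increasing sequence in $(c,d)$, tending to $c$ and $d$, whose consecutive points bound admissible intervals. Cut at one of its points. Cut the right pair successively at the points to the right, and treat the left pair by the mirror-image procedure. Definition~\ref{def:block} is invariant under reflection, so Lemma~\ref{lem:sweep} yields a sequence of blocks with ordered targets. The remainders have their states in shrinking neighborhoods of $c$ and $d$. Their masses thus tend to zero, and the blocks exhaust both measures.

Assign the blocks consecutive rank intervals in $(F(c),F(d))$ and apply Lemma~\ref{lem:block}. Doing this for every $(c,d)$ gives a pairwise score satisfying \eqref{eq:rank}. A compact subinterval of $(c,d)$ lies between two cut points, so only finitely many blocks have states in it. The states of each block form a finite union of intervals, and $S$ is non-decreasing on each of its three queues.
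\end{proof}

\section{How many pieces are necessary?}\label{sec:lower}

The lower bound holds for a wider class of experiments, including randomized ones.

\begin{proposition}\label{prop:lower}
Suppose that an experiment implements $G$ and that almost every posterior, restricted to $(a,b)$, is concentrated on at most one state. Then $(a,b)$ is admissible.
\end{proposition}

\begin{proof}
Let $\pi$ be the random posterior, $M$ its mean, and $D_\pi$ the gap of $(\delta_M,\pi)$. Then $D=\E[D_\pi]$. Moreover, $D_\pi(z)=\int(z-x)_+\,d\pi$ for $z\le M$, and $D_\pi(z)=\int(x-z)_+\,d\pi$ for $z\ge M$.

Let $E$ be the event that $\pi$ gives no mass to $(a,b)\cap(M,\infty)$. Suppose $b<\infty$. On $E$, the function $D_\pi(z)/(b-z)$ is non-decreasing on $(a,b)$. This is clear for $z\le M$. For $z\ge M$, the function equals
\[
\int_{[b,\infty)}\frac{x-z}{b-z}\,d\pi(x),
\]
and each integrand is non-decreasing in $z$. If $b=\infty$, then on $E$ the posterior is either degenerate or concentrated on $(-\infty,a]$, so $D_\pi=0$ on $(a,b)$.

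Off $E$, the hypothesis implies that $\pi$ gives no mass to $(a,b)\cap(-\infty,M)$. By symmetry, $D_\pi(z)/(z-a)$ is non-increasing on $(a,b)$, or $D_\pi$ vanishes there if $a=-\infty$. Hence $D=\E[D_\pi\1_E]+\E[D_\pi\1_{E^c}]$ has the form \eqref{eq:type}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
Suppose that a score implementing $G$ is monotone on an interval. After a null set of states is removed, only countably many messages are sent by more than one state in that interval. These messages have probability zero. By Proposition~\ref{prop:lower}, the interior of the interval is admissible. Therefore $\kappa(F,G)\le N(F,G)$.
\end{proof}

The next result shows that both inequalities in Theorem~\ref{thm:count} are sharp. It also shows that local finiteness in Theorem~\ref{thm:local} cannot be strengthened to finiteness.

\begin{proposition}\label{prop:sharp}
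For every $n\ge2$, each of the following occurs with a uniform prior and a target that has a density:
\begin{enumerate}
\item $\kappa(F,G)=N(F,G)=n$;
\item $\kappa(F,G)=n$ and $N(F,G)=2n-1$;
\item $N(F,G)=\infty$, although there is just one non-separating interval and the target density is smooth and positive on it.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{Applications}\label{sec:app}

Say that $F-G$ \emph{changes sign at most $k$ times} if $\R$ splits into at most $k+1$ intervals, on each of which $F-G$ is non-negative throughout or non-positive throughout.

\begin{corollary}\label{cor}
The target $G$ is implemented by a pairwise score with
\begin{enumerate}
\item at most $2k+1$ non-decreasing pieces, if $F-G$ changes sign at most $k$ times;
\item at most $5+4W$ non-decreasing pieces, if $G$ is concentrated on a compact interval $[\ell,r]$ on which $D>0$, where $W=\int_\ell^r|F-G|/D<\infty$.
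\end{enumerate}
\end{corollary}

\begin{proof}
In part 1, Lemma~\ref{lem:tests} gives $\kappa\le k+1$. In part 2, $D$ is monotone on $(-\infty,\ell)$ and on $(r,\infty)$, and $[\ell,r]$ splits into at most $1+2W$ intervals that pass the second test of that lemma. So $\kappa\le3+2W$. Now apply Theorem~\ref{thm:count}.
\end{proof}

Part 2 applies however irregular the target is. It may be singular or have a dense set of atoms in $[\ell,r]$.

\subsection{Normal distributions}

Let $F=\mathcal N(0,\sigma_F^2)$ and $G=\mathcal N(0,\sigma_G^2)$ with $0<\sigma_G<\sigma_F$. The barcode implementation of this target has infinitely many bars, and no contour nested-interval implementation exists \cite[Example 2 and Corollary 1]{Sun}. Since $F-G$ changes sign once, three non-decreasing pieces suffice.

\subsection{Buyer-optimal learning}

Let $F$ be an atomless distribution of valuations on $[0,1]$. Roesler and Szentes \cite{RS} show that there is a buyer-optimal $G\in\MPC(F)$ of the following form, for suitable $0<p\le\bar v\le 1$. It equals $0$ below $p$, equals $1-p/z$ for $z\in[p,\bar v)$, and equals $1$ from $\bar v$ on. Sun \cite{Sun} gives a simple implementation when $F$ is uniform.

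Suppose only that the revenue $z(1-F(z))$ is quasi-concave on $[0,1]$. On $[p,\bar v)$,
\[
F(z)-G(z)=\frac{p-z(1-F(z))}{z},
\]
which is negative exactly on a possibly empty interval. Also $F\ge G$ below $p$, and $F\le G$ from $\bar v$ on. So $F-G$ changes sign at most three times. By Corollary~\ref{cor}, buyer-optimal learning is implemented with at most seven non-decreasing pieces for every such prior.

\section{Conclusion}\label{sec:concl}

With an atomless one-dimensional prior of finite first moment, a designer who cares only about the distribution of posterior means can use a deterministic signal that is piecewise increasing, with locally finitely many pieces on each non-separating interval. For scores, the slack in the majorization constraint determines the number of pieces within a factor of two. We have not obtained an exact formula for that number, and Proposition~\ref{prop:sharp} shows that none can depend on the index $\kappa$ alone.

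\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

The \emph{top part} of mass $p$ of a measure $\lambda$ is its rightmost submeasure of that mass. Its first moment is continuous in $p$ and equals $\inf_z\{pz+\int(x-z)_+\,d\lambda\}$. Since the gap is non-negative, a top part of $\nu$ has at least the first moment of the top part of $\mu$ of the same mass.

We construct $(\mu_+,\nu_+)$ first. If $\nu((y,\infty))=0$, non-negativity of the gap at $y$ gives $\mu((y,\infty))=0$. We then take $z^+=e^+=y$ and $\mu_+=0$.

Otherwise, consider the graph of $z\mapsto\mu((z,\infty))$ on $[y,\infty)$, with its jumps filled in by vertical segments. This is a continuous curve of points $(z,p)$ starting at $(y,\mu((y,\infty)))$, along which $z$ rises to $\infty$ and $p$ falls to $0$. Let $P_0$ be its first point with $p\le\nu((y,\infty))$, and let $P_1$ be its first point with $p\le\nu((y,z))$. Both exist, and $P_1$ does not precede $P_0$. On the arc between them,
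\[
\nu((y,z))\le p\le\nu((y,\infty)),
\]
with equality on the left at $P_1$.

At a point of this arc, let $\mu_+$ be the top part of $\mu$ of mass $p$. Let $\nu_+=\nu|_{(y,z)\cup(e,\infty)}$, where $e\in[z,\infty]$ is chosen to make the mass equal to $p$. Then $\mu_+\le\mu|_{(y,\infty)}$, the measure $\mu_+$ is concentrated on $[z,\infty)$, and $\mu-\mu_+$ is concentrated on $(-\infty,z]$. The first moments of $\mu_+$ and $\nu_+$ vary continuously along the arc.

At $P_0$, either $z=y$ or $p=\nu((y,\infty))$. In both cases $\nu_+$ is a top part of $\nu$, so its first moment is at least that of $\mu_+$. At $P_1$, the measure $\nu_+$ lies below $z$, so the opposite inequality holds. The moments therefore agree at some point of the arc. This point defines $z^+$, $e^+$ and $\mu_+$.

The mirror-image argument defines $z^-$, $e^-$ and $\mu_-\le\mu|_{(-\infty,y)}$. The measure $\mu_0=\mu-\mu_--\mu_+$ is non-negative and concentrated on $[z^-,z^+]$, and $(\mu_0,\nu_0)$ is a pair by subtraction.

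On $(-\infty,z^+]$, the gap of $(\mu_+,\nu_+)$ is $I_{\nu_+}\ge0$. On $[e^+,\infty)$, it equals the original gap, because the other two pairs lie to the left. On $(z^+,e^+)$, it is concave, because $\nu_+$ has no mass there, and its limits at both ends are non-negative. So it is non-negative everywhere. The same argument applies to $(\mu_-,\nu_-)$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

We solve a finite version of the problem and pass to the limit. Fix $s\le t$. Consider a pair $(\mu,\nu_1+\nu_2+\nu_3)$ of mass $L$, with atoms allowed, in which $\nu_1$ is concentrated on $(-\infty,s]$, both $\mu$ and $\nu_2$ on $[s,t]$, and $\nu_3$ on $[t,\infty)$. Let $Q$ be the quantile function of $\mu$. A \emph{sorted plan} consists of measures $\gamma_1,\gamma_2,\gamma_3$ on points $(x,u)\in\R\times[0,L]$, and a number $u^*\in[0,L]$, with the following properties.
\begin{enumerate}
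\item[(P1)] Each $\gamma_i$ has $x$-marginal $\nu_i$, and $\gamma_i\otimes\gamma_i$ gives no mass to $\{x<x',\,u>u'\}$.
\item[(P2)] The sum $\gamma=\gamma_1+\gamma_2+\gamma_3$ has Lebesgue $u$-marginal, and $\int x\varphi(u)\,d\gamma=\int Q\varphi\,du$ for every continuous $\varphi$.
\item[(P3)] The measure $\gamma_2$ gives no mass to $\{u>u^*\}$. For every continuous $\varphi\ge0$ with compact support in $(0,u^*)$,
\begin{align*}
\int(s-x)\varphi(u)\,d\gamma_1&\le\int(x-Q(u))_+\varphi(u)\,d\gamma_2,\\
\int(x-t)\varphi(u)\,d\gamma_3&\le\int(Q(u)-x)_+\varphi(u)\,d\gamma_2.
\end{align*}
\end{enumerate}
If $s$ or $t$ is infinite, the corresponding $\gamma_i$ is zero and the left side is read as $0$.

\paragraph{Step 1: Finitely supported measures.}
Let all measures be finitely supported. Write $\nu=\nu_1+\nu_2+\nu_3$, and let $\Delta$ be the gap. We show that a sorted plan exists under the following hypothesis.
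\begin{quote}
(H) Either $\nu_2=0$, or all measures are concentrated on a compact interval $[a,b]$, the convex hull $K$ of the support of $\nu_2$ lies in $(a,b)$, and $\Delta$ is of type $(a,b)$ on $K$.
\end{quote}
Let $m,p,x,q$ be the lowest atoms of $\mu,\nu_1,\nu_2,\nu_3$, where these exist. Form a posterior with mean $m$ as follows.
\begin{itemize}
\item If $\nu_2=0$, mix $p$ and $q$. If one of them does not exist, equality of first moments forces all remaining mass to sit at $m$, and we use that state alone.
\item If $x=m$, use $x$ alone.
\item If $x>m$, mix $p$ and $x$.
\item If $x<m$, mix $x$ and $q$.
\end{itemize}
Remove $\varepsilon\delta_m$ from $\mu$ and $\varepsilon$ times this posterior from the queues, with $\varepsilon$ as large as possible. Assign the posterior to the next rank interval of length $\varepsilon$, and repeat with the remaining measures.

We must check that the required atoms exist and that (H) persists. Tildes denote objects after the removal. Since $K$ can only shrink, it suffices to show that $\tilde\Delta$ is of type $(a,b)$ on the old $K=[x,\bar x]$. The first two cases are immediate.

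Suppose $x>m$. Then $0\le\Delta(x)=I_{\nu_1}(x)-I_\mu(x)$ and $I_\mu(x)>0$, so $p$ exists. The removed pair lies in $(-\infty,x]$, so $\tilde\Delta=\Delta$ on $K$.

Suppose $x<m$, and let $A,B$ be as in \eqref{eq:type}. Assume for contradiction that $\nu_3=0$. Then $0\le\Delta(\bar x)=-\int(y-\bar x)_+\,d\mu(y)$, so $m\le\bar x$ and $\Delta(\bar x)=0$. It follows that $A=0$ on $K$, and thus $\Delta(z)/(z-a)$ is non-increasing on $K$. But on $[x,m]$,
\[
\frac{\Delta(z)}{z-a}=\int\frac{(z-y)_+}{z-a}\,d\nu(y).
\]
Every integrand is non-decreasing in $z$, and the one at the atom $y=x>a$ is strictly increasing. This is a contradiction, so $q$ exists.

Still supposing $x<m$, note that $\tilde\Delta=I_{\tilde\nu}$ on $(-\infty,m]$ and that $\tilde\Delta(x)=\Delta(x)$. If $m\ge\bar x$, then $\tilde\Delta$ is non-negative and non-decreasing on $K$, hence of type $(a,b)$. If $m<\bar x$, define on $K$
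\[
\tilde B(z)=B(\max\{z,m\}),\qquad
\tilde A(z)=\frac{\tilde\Delta(z)-(z-a)\tilde B(z)}{b-z}.
\]
The function $\tilde B$ is non-negative and non-increasing. The convex function $\psi(z)=I_{\tilde\nu}(z)-(z-a)B(m)$ satisfies
\[
\psi(a)=0\qquad\text{and}\qquad\psi(x)\ge\Delta(x)-(x-a)B(x)\ge0.
\]
So $\psi$ is non-negative and non-decreasing on $[x,\infty)$. The same is then true of $\tilde A(z)=\psi(z)/(b-z)$ on $[x,m]$. On $[m,\bar x]$, the removed pair has gap $\theta(q-z)$, where $\theta$ is the mass taken from $q\ge\bar x$. There,
\[
\tilde A(z)=A(z)-\theta\,\frac{q-z}{b-z},
\]
which is non-decreasing because $q\le b$. Both formulas hold at $m$. Hence $\tilde A$ is non-negative and non-decreasing on $K$, and (H) persists.

Each round exhausts an atom, so the procedure ends. Let $\gamma_i$ record the mass taken from $\nu_i$, spread uniformly over the rank interval of each round. Let $u^*$ be the rank at which $\nu_2$ runs out. Each queue is used in increasing order, which gives (P1), and (P2) holds by construction. Before $u^*$, a round that puts weight $\lambda>0$ on $p$ satisfies
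\[
\lambda(s-p)\le\lambda(m-p)=(1-\lambda)(x-m).
\]
The symmetric inequality holds for $q$. This gives (P3).

\paragraph{Step 2: Passing to limits.}
Suppose that $\mu^n\to\mu$ and $\nu_i^n\to\nu_i$ in the Wasserstein distance $W_1$, with masses and thresholds fixed, and that each approximating problem has a sorted plan. We claim that the limit has one.

By tightness, along a subsequence $\gamma_i^n\to\gamma_i$ weakly and $u_n^*\to u^*$. The variable $x$ is uniformly integrable, and $Q_n\to Q$ in $L^1$. This gives (P2). Property (P1) and the first part of (P3) follow from the portmanteau theorem for open sets.

Consider the inequalities in (P3). The $u$-marginal of $\gamma_2^n$ is at most Lebesgue measure, so replacing $Q_n$ by $Q$ changes the right sides by at most $\|\varphi\|_\infty\|Q_n-Q\|_1$. The function $Q$ is bounded on the support of $\varphi$. It is continuous outside a countable set of ranks, which is $\gamma_2$-null. Both sides of each inequality therefore converge, and the claim follows.

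\paragraph{Step 3: Approximating a block.}
Let $\nu_1,\nu_2,\nu_3$ be the queues of the block. In case (a), approximate each of $\mu,\nu_1,\nu_3$ by collapsing the cells of ever finer finite interval partitions to their barycenters. Masses, first moments and positions relative to $s,t$ are preserved, so Steps 1 and 2 give a sorted plan.

In case (b), suppose first that $-\infty<a<v<w<b<\infty$. For this part we use only that all measures are concentrated on $[a,b]$, that $\nu_2$ is concentrated on $[v,w]$, and that $\Delta$ is of type $(a,b)$ on $(v,w)$. Atoms are allowed. The functions $A$ and $B$ are bounded, and \eqref{eq:type} extends to $[v,w]$ by taking one-sided limits.

Take a finite grid on $[a,b]$ containing $a,v,w,b$ and the finite thresholds. For each measure $\lambda$, split the mass at every point between the two neighboring grid points so as to preserve its mean. This replaces $I_\lambda$ by its linear interpolation on the grid, and it keeps $\nu_2$ on $[v,w]$. The interpolation of $(b-z)A(z)$, divided by $b-z$, is a ratio of affine functions between consecutive grid points, so it is monotone there. It equals $A$ at the grid points. Hence it is non-negative and non-decreasing on $[v,w]$. The term $(z-a)B(z)$ is symmetric. Thus (H) holds, and letting the mesh tend to zero gives a sorted plan.

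We reduce the remaining cases to this one. If $v=a$ is finite, then
\[
B(z)\le\frac{\Delta(z)}{z-a}\le\nu((a,z))\to0\qquad\text{as }z\downarrow a.
\]
So $B=0$, and we may lower $a$ by one. Likewise, if $w=b$ is finite, then $A=0$ and we may raise $b$ by one.

Finally, suppose $a=v=-\infty$; the case $b=w=\infty$ is symmetric. Then $\nu_1=0$, and $\Delta(z)/(b-z)$ is non-negative and non-decreasing on $(-\infty,w)$. For $\ell<w$, let $h=\nu((-\infty,\ell])$. If $h=0$, then $\Delta(\ell)\ge0$ forces $\mu((-\infty,\ell))=0$, so the pair already has compact support. If $h>0$, move the target mass below $\ell$ to $\ell$, and move the state mass below $\ell$ to $\ell-\Delta(\ell)/h$. The new difference of integrated distribution functions is
\[
\Delta(z)\quad\text{for }z\ge\ell,\qquad\qquad
\bigl(\Delta(\ell)-h(\ell-z)\bigr)_+\quad\text{for }z\le\ell.
\]
In either case we have a compactly supported pair whose gap, divided by $b-z$, is non-negative and non-decreasing on $(-\infty,w)$. Choosing finite $a<v<w$ with $v$ below its support puts it in the case already treated. The modification moves each measure by at most $2I_\nu(\ell)$ in $W_1$, and this tends to zero as $\ell\to-\infty$. Step 2 gives a sorted plan for the block.

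\paragraph{Step 4: From the plan to a signal.}
By (P1), the support of $\gamma_i$ is a monotone set. Only countably many of its vertical or horizontal sections contain more than one point, and both marginals of $\gamma_i$ are atomless. So $\gamma_i$ is concentrated on the graph of a non-decreasing function of $x$, and also on the graph of a function $x_i(u)$. The three queues occupy disjoint sets of states, so together they define a single map $S$. By (P2), it has the required distribution and posterior means.

Let $\lambda_i(u)$ be the weight of $x_i(u)$ in the posterior at rank $u$. For almost every $u>u^*$ we have $\lambda_2=0$. For almost every $u<u^*$, (P3) gives
\[
\lambda_1(s-x_1)\le\lambda_2(x_2-Q)_+\qquad\text{and}\qquad
\lambda_3(x_3-t)\le\lambda_2(Q-x_2)_+.
\]
At most one of the right sides is positive. Since $x_1<s$ and $x_3>t$ wherever these states carry weight, $\lambda_1\lambda_3=0$. Thus $S$ is pairwise. \qed

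\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use the following observation. Let $(a,b)$ be admissible, and suppose that $D(c)=D'(c)=0$ at a finite $c\in[a,b)$. Then the $B$-term in \eqref{eq:type} vanishes on $(c,b)$. Indeed, the term is absent if $a=-\infty$. Otherwise, $B(z)\le D(z)/(z-a)\to0$ as $z\downarrow c$, and $B$ is non-increasing. The mirror-image statement holds for the $A$-term.

In parts 1 and 2, let $F$ be uniform on the union of the intervals $J_j=(2j-1,2j+1)$, $j=0,\dots,n-2$. Let $G$ be the equal mixture of the translates by $2j$ of a distribution $G_0$ on $(-1,1)$.

\paragraph{Part 1.}
Let $G_0$ be uniform on $(-1/2,1/2)$. Send $x+1/2$ on the left half of each $J_j$, and $x-1/2$ on the right half. This score implements $G$. It increases on each of the $n$ intervals determined by the centers $2j$, so $N\le n$.

Both $D$ and $D'$ vanish at the ends of each $J_j$, and $D>0$ inside. By the observation, no admissible interval contains a $J_j$. Each $J_j$ must therefore contain a cut point, so $\kappa\ge n$. Theorem~\ref{thm:count} gives $\kappa=N=n$.

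\paragraph{Part 2.}
Choose an even $C^2$ function $\phi$, positive on $(-1,1)$ and zero elsewhere, such that $\phi(z)/z$ is non-increasing on $(0,\infty)$ and $\phi(z)=z$ on $[1/3,2/3]$. For instance, take $\phi$ convex on $[-1/3,1/3]$, and equal to $z$ times a smooth decreasing cutoff function on $[2/3,1]$. Let $G_0$ have density $1/2-\varepsilon\phi''$ on $(-1,1)$, with $\varepsilon>0$ small. Then
\[
D(z)=\frac{\varepsilon}{n-1}\sum_j\phi(z-2j).
\]
Cutting at the centers $2j$ shows that $\kappa\le n$.

We claim that every piecewise monotone score implementing $G$ has at least two breakpoints in each $J_j$. Suppose not. After a translation and possibly a reflection, the interval is $(-1,1)$ and the score is monotone on $(-1,y)$ for some $y\ge0$. Let $M$ be the posterior mean, and put $z=-1/2$. Since $\E[X|M]=M$,
\[
D(z)=\E\bigl[(z-X)(\1_{\{X\le z\}}-\1_{\{M\le z\}})\bigr],\qquad
D'(z)=\E\bigl[\1_{\{X\le z\}}-\1_{\{M\le z\}}\bigr].
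\]
Near $-1/2$, the function $D$ is a multiple of the identity. Hence
\begin{equation}\label{eq:tangent}
0=D(z)-zD'(z)=\E\bigl[-X\1_{\{X\le z<M\}}\bigr]+\E\bigl[X\1_{\{M\le z<X\}}\bigr].
\end{equation}
Since $D(-1)=0$, almost no posterior has mass on both sides of $-1$. On the event $\{M\le z<X\}$, the posterior therefore almost surely has a state in $(-1,M)$. This is its only state in $(-1,y)$, so $X>y\ge0$ almost surely on that event. Both integrands in \eqref{eq:tangent} are thus positive on their events, and both events must be null. This gives $D(z)=0$, a contradiction.

The claim gives $N\ge2n-1$. Together with $N\le2\kappa-1$ and $\kappa\le n$, it yields $\kappa=n$ and $N=2n-1$.

\paragraph{Part 3.}
Let $F$ be uniform on $(0,1)$, and put
\[
D(z)=\varepsilon\exp\!\left(-\frac1{z(1-z)}\right)\bigl(2+\sin z^{-2}\bigr)\qquad\text{for }0<z<1,
\]
with $D=0$ elsewhere. This function is smooth on $\R$. For small $\varepsilon>0$, the function $1-D''$ is a positive density on $(0,1)$, and it defines a target with gap $D$.

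If $\kappa<\infty$, some admissible interval $(a,b)$ has $a\le0<b$. By the observation, the $B$-term vanishes on $(0,b)$. So $b$ is finite and $D(z)/(b-z)$ is non-decreasing on $(0,b)$. In particular, $D'/D$ is bounded below as $z\downarrow0$. But
\[
\frac{D'(z)}{D(z)}=O(z^{-2})-\frac{2z^{-3}\cos z^{-2}}{2+\sin z^{-2}}
\]
is not bounded below. Hence $\kappa=\infty$, and $N=\infty$ by Theorem~\ref{thm:count}. \qed

\end{document}
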